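# Loss Landscape of Deep ReLU-like Neural Networks: Escape Neurons, Replication, and High-order Saddles

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Şimşek and Ged showed that a stationary point of a one-hidden-layer ReLU-like network with squared loss is a local minimum if it has no escape neuron, and that the converse holds for scalar outputs. We extend their theorem to every depth, every piecewise affine activation and every smooth convex loss, with no assumption on the data. Using first-order quantities only, we define escape signals and prove that a stationary point without them is a local minimum. Their absence characterizes exactly the minima that survive replication of the network. Under a rank condition on the kinks, which is automatic for one hidden layer, escape signals reduce to escape neurons. If the neurons are also linearly redundant, the criterion is necessary at the point itself, for any number of outputs. Finally, we show that no test of bounded order can classify all stationary points: with two hidden layers and one output, networks of size $O(k)$ have saddles of order $2^k$ for an open set of targets.

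## 1 Introduction

A stationary point of a ReLU network often lies on a kink of the loss, and it is surrounded by flat directions. Both features make it hard to tell a local minimum from a saddle. For one hidden layer, Wu et al. (2025, Theorem 4.2) overcame this with escape neurons. Their absence is sufficient for local minimality, and it is necessary when the output is scalar.

That work leaves two questions. One is whether a similar theorem holds for deep networks, as its Remark 4.3 suggests. The other concerns local minima that do contain escape neurons, which it calls type-2 and expects to be rare. This paper addresses both. Depth brings a new difficulty: beyond the first layer, the kinks form curved and possibly singular sets in parameter space. We therefore work in the space of activations, where the effect of a small perturbation is exactly piecewise linear.

### 1.1 Related Work

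**Stationary Points.** For one hidden layer and inputs in general position, Yun et al. (2019) test second-order stationarity. Their test is inconclusive at degenerate points. Tian and So (2023) study the complexity of first-order tests. Griewank and Walther (2016, 2019) and Jin et al. (2025) give optimality conditions for nested nonsmooth functions. Sufficient conditions of that kind ask for definite curvature or sharp growth, which fail along the flat directions created by redundant neurons. For deep networks, Kawaguchi et al. (2019) derive necessary conditions at differentiable local minima by moving the weights within the null space of the features. Our necessity proofs use their device at non-differentiable points. We also use the fact that a nonconstant multi-affine function has no local minimum, as Laurent and von Brecht (2018) did for the hinge loss.

**Saddle Escape.** Saddles of shallow scalar-output networks admit second-order descent (Wu et al., 2025, Corollary 4.4). Deep linear networks already have non-strict saddles (Kawaguchi, 2016). We obtain saddles of unbounded order at a fixed depth, and they persist when the targets are perturbed. The idea of encoding a product by a neuron that feeds two units comes from Bertschinger et al. (2023), who used it for global training.

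**Network Embedding.** Fukumizu and Amari (2000) and Ding et al. (2026) study neuron splitting in smooth shallow networks. Fukumizu et al. (2019, Theorem 10) give a condition under which splitting a ReLU neuron with no sample at its kink destroys a minimum. Wu et al. (2025, Proposition 4.8) treat minima without escape neurons. We give a necessary and sufficient condition at every depth.

### 1.2 Main Contribution

- We prove a first-order sufficient condition for local minimality at any depth, and show that it exactly characterizes the minima that survive replication (Theorem 4.4 (i), (ii)).
- We prove that the condition is necessary at regular points whose neurons are redundant, for any output dimension (Theorem 4.4 (iii), (iv)). Such saddles have order at most twice the number of hidden layers (Proposition 4.8).
- We show that neither of these two hypotheses can be dropped, and that type-2 minima occur for an open set of datasets (Section 4.1.1). At two hidden layers, an unconditional criterion would have to decide local minimality of arbitrary polynomials (Theorem 4.9).

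## 2 Setup

**Network Architecture.** The layers have nonempty index sets $I_0,\dots,I_{L+1}$. Layer $0$ is the input, layers $1,\dots,L$ are hidden, and $J=I_{L+1}$ is the output. Let $K$ index the training samples. For $p\in I_0$, the vector $a_p\in\mathbb R^K$ lists the $p$-th coordinates of the inputs. For $i\in I_l$ with $l\ge1$,

$$z_i=\sum_{p\in I_{l-1}}w_{ip}a_p+b_i\iota,\qquad a_i=\rho(z_i)\quad(\text{if } l\le L).\tag{1}$$

Here $\iota$ is the all-ones vector for a network with biases, and $\iota=0$ otherwise. We call $a_i$ the *feature* of neuron $i$. The vector $\mathbf P$ collects all weights and biases.

The activation $\rho$ is continuous and piecewise affine with finitely many breakpoints. It is *ReLU-like* if its only breakpoint is $0$ and $\rho(0)=0$.

**Loss Function.** We take $\mathcal L(\mathbf P)=\ell((z_j)_{j\in J})$, where $\ell$ is convex with a locally Lipschitz gradient. The squared loss and the cross-entropy are examples. The *errors* are $e_j=\nabla_{z_j}\ell\in\mathbb R^K$.

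## 3 Stationary Points

We first express one-sided directional derivatives through vectors injected into the neurons. We then use this expression to identify stationary points.

### 3.1 Deriving Directional Derivatives from Signals

Fix $\mathbf P$. For a hidden neuron $i$, let $B_i$ be the set of samples $k$ for which $z_{ik}$ is a breakpoint. Let $\rho_i(u)$ be the one-sided derivative of $\rho$ at $z_i$ in direction $u\in\mathbb R^K$. This map acts coordinatewise and is linear on each closed orthant. For all small $u$,

$$\rho(z_i+u)=a_i+\rho_i(u).\tag{2}$$

**Definition 3.1.** A *signal* $s$ assigns a vector $s_i\in\mathbb R^K$ to each hidden or output neuron. Put $f_p=0$ for $p\in I_0$, and define layer by layer

$$u_i(s)=s_i+\sum_pw_{ip}f_p(s),\qquad f_i(s)=\rho_i(u_i(s))\quad(i\text{ hidden}).$$

The *slope* of $s$ is $\Lambda(s)=\sum_{j\in J}e_j\cdot u_j(s)$. The signal is *flat* if $\Lambda(s)=0$.

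These maps are Lipschitz and positively homogeneous in $s$.

**Lemma 3.2.** *Let $\Delta$ be small, and mark quantities at $\mathbf P+\Delta$ with a prime.*

*(a) The signal $s_i=\sum_p\Delta w_{ip}\,a'_p+\Delta b_i\,\iota$ satisfies $z_i'-z_i=u_i(s)$ and $a_i'-a_i=f_i(s)$.*

*(b) The signal $s^\Delta_i=\sum_p\Delta w_{ip}\,a_p+\Delta b_i\,\iota$ satisfies*

$$\mathcal L(\mathbf P+\Delta)=\mathcal L(\mathbf P)+\Lambda(s^\Delta)+O(\|\Delta\|^2).$$

*This estimate is uniform over any bounded set of points $\mathbf P$ that share the same $z_i$.*

The proofs for this section are in Appendix A.

### 3.2 Identifying Stationary Points at Any Depth

**Definition 3.3.** A point is *stationary* if all one-sided directional derivatives of $\mathcal L$ there are nonnegative. A *saddle* is a stationary point that is not a local minimum.

Let $F_l=\operatorname{span}(\{\iota\}\cup\{a_p:p\in I_l\})$. A *family* is a tuple $V=(V_0,\dots,V_L)$ of subspaces of $\mathbb R^K$ with $V_0=F_0$ and $V_l\supseteq F_l$. Write

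$$S(V)=\{s: s_i\in V_{l-1}\text{ for all }i\in I_l,\ 1\le l\le L+1\}.$$

The map $\Delta\mapsto s^\Delta$ has image $S(F)$. Hence $\mathbf P$ is stationary exactly when $\Lambda\ge0$ on $S(F)$.

Under a rank condition, this test splits over the neurons. Define a family $G$ by $G_0=F_0$ and

$$G_l=F_l+\operatorname{span}\{\rho_i(u):i\in I_l,\ u\in G_{l-1}\}.$$

**Definition 3.4.** The point $\mathbf P$ is *regular* if, for every hidden $i\in I_l$, each vector of $G_{l-1}$ agrees on $B_i$ with some vector of $F_{l-1}$.

This places no condition on the first layer, so every point is regular when $L=1$. In later layers, it suffices that the vectors $(a_{pk})_{p\in I_{l-1}}$, $k\in B_i$, be linearly independent for each $i$. That is a layerwise form of the kink qualification of Griewank and Walther (2016).

At a regular point, $F_{l-1}$ has a complement in $G_{l-1}$ whose vectors vanish on $B_i$. Fix one, and let $\Pi_i:G_{l-1}\to F_{l-1}$ be the projection along it. Then $T_ix=\rho_i(x-\Pi_ix)$ defines a linear map $G_{l-1}\to G_l$ that vanishes on $F_{l-1}$, and

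$$\rho_i(x)=\rho_i(\Pi_ix)+T_ix.\tag{3}$$

For $i\in I_l$, let $\mathcal P_i$ be the set of paths $\pi=(i_l,\dots,i_{L+1})$ with $i_l=i$ and $i_q\in I_q$. For $x\in G_l$ and $v\in F_{l-1}$, put

$$w_\pi=\prod_{q=l}^Lw_{i_{q+1}i_q},\qquad d_\pi(x)=e_{i_{L+1}}\cdot T_{i_L}\cdots T_{i_{l+1}}x,\qquad \lambda_i(v)=\sum_{\pi\in\mathcal P_i}w_\pi\,d_\pi(\rho_i(v)).$$

An empty product of maps is the identity.

**Lemma 3.5.** *A regular point is stationary if and only if $e_j\perp F_L$ for all $j\in J$, and $\lambda_i\ge0$ on $F_{l-1}$ for all hidden $i\in I_l$.*

## 4 Main Results

Section 4.1 classifies stationary points. Section 4.2 quantifies the descent available at a saddle, and Section 4.3 turns to network embedding.

### 4.1 Classifying Stationary Points

A flat signal changes the features at no first-order cost. The next layer can then use the new features as signals of its own. The following definition records everything that can be reached in this way.

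**Definition 4.1.** A family $V$ is *closed* if $f_i(s)\in V_l$ for every flat $s\in S(V)$ and every hidden $i\in I_l$. Let $V^*$ be the smallest closed family. An *escape signal* is a signal $s\in S(V^*)$ with $\Lambda(s)<0$.

The family $V^*$ exists because $G$ is closed and intersections of closed families are closed. There is no escape signal exactly when $\Lambda\ge0$ on $S(V)$ for some closed family $V$.

**Definition 4.2.** At a regular stationary point, a hidden neuron $i\in I_l$ is an *escape neuron* if some $v\in F_{l-1}$ and $\pi\in\mathcal P_i$ satisfy $\lambda_i(v)=0$ and $d_\pi(\rho_i(v))\ne0$. We call $\pi$ an *escape path*.

**Definition 4.3.** A hidden neuron is *redundant* if its feature lies in the span of the other features of its layer. It is *free* if it is redundant, or if the next layer has only one neuron and the weight leading to it is nonzero.

For instance, a neuron with zero feature is redundant. So are two neurons of one layer with proportional nonzero features.

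We also need one embedding. Let $\gamma_1,\dots,\gamma_m>0$ sum to $1$. The *parallel replication* $\mathbf P^\gamma$ has $m$ copies $(i,c)$ of each hidden neuron $i$:

- Each copy of the network keeps the hidden-layer weights and biases of $\mathbf P$.
- The weights between different copies are zero, but they are trainable.
- Output $j$ keeps its bias and receives weight $\gamma_cw_{jp}$ from $(p,c)$.

This wider network computes the same function as $\mathbf P$.

**Theorem 4.4.** *Let $\mathbf P$ be a stationary point. The depth, the widths, the output dimension and the data are arbitrary.*

*(i) If $\mathbf P$ has no escape signal, then $\mathbf P$ and all its parallel replications are local minima.*

*(ii) If $\mathbf P$ has an escape signal, then every parallel replication with more than $L|K|$ copies is a saddle.*

*(iii) If $\mathbf P$ is regular, it has an escape signal if and only if it has an escape neuron.*

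*(iv) Suppose that $\mathbf P$ is regular and all its hidden neurons are free, or that $L=|J|=1$. Then $\mathbf P$ is a local minimum if and only if it has no escape neuron.*

The proof is in Appendix B. By (iii), the existence of an escape neuron does not depend on the choice of the $\Pi_i$.

**Remark 4.5.** Theorem 4.4 contains Theorem 4.2 of Wu et al. (2025). In their setting $L=1$, and a path is an edge $(i,j)$. For $v=(\mathbf v_i\cdot\mathbf x_k)_k$, the number $d_\pi(\rho_i(v))$ is their $\mathbf d_{ji}^{\mathbf v_i}\cdot\mathbf v_i$, and $\lambda_i(v)$ is their tangential derivative. A radial component only adds a multiple of $a_i$ to $\rho_i(v)$, and $a_i\perp e_j$. So the two definitions of an escape neuron agree.

**Remark 4.6.** Part (i) needs no higher-order expansion. Moving the features a distance $R$ away from $V^*$ costs at least a constant times $R$. A weight change $\Delta$ can recover only $O(\|\Delta\|R)$ from that movement. This controls the loss on a full neighborhood.

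**Corollary 4.7.** *Suppose that the restriction $F_{l-1}\to\mathbb R^{B_i}$ is onto for every hidden $i\in I_l$. Given the errors, stationarity and the existence of an escape neuron can be decided with polynomially many arithmetic operations and comparisons.*

This is proved in Appendix E.

#### 4.1.1 Two Examples for Theorem 4.4

Both examples use ReLU, the squared loss and no biases.

*Freeness is needed in (iv).* Take one hidden neuron and $|I_0|=|K|=|J|=2$. Let the input matrix be invertible, and let the target matrix $Y$ be invertible with positive entries. By Perron's theorem, the top right singular vector of $Y$ can be taken positive. The network therefore realizes the best rank-one approximation of $Y$, which is a global minimum.

At this point $F_0=\mathbb R^2$ and $\rho_i$ is the identity. So $\lambda_i$ is linear and nonnegative, hence zero. Since $Y$ has rank two, some $e_j$ is nonzero, and $i$ is an escape neuron. Thus type-2 minima exist for an open set of datasets.

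*Regularity is needed in (iv).* Fit $w_3\rho(w_2\rho(w_1x))$ to the single sample $x=y=1$, at $(w_1,w_2,w_3)=(0,-1,1)$. The output vanishes nearby, so this is a local minimum. Both hidden neurons are redundant. The signal $(1,0,0)$ is flat and forces $V_1^*=\mathbb R$. The signal $(0,1,0)$ has slope $-1$, so it is an escape signal.

### 4.2 Saddle Escape in Deep Networks

We measure the available descent by

$$\omega(\delta)=\mathcal L(\mathbf P)-\min_{\|\Delta\|\le\delta}\mathcal L(\mathbf P+\Delta).$$

A saddle has *order at most $r$* if $\omega(\delta)\ge\kappa\delta^r$ for some $\kappa>0$ and all small $\delta$.

**Proposition 4.8.** *Let $\mathbf P$ be a regular stationary point with an escape path. Suppose that all hidden neurons on this path are free, or that $L=|J|=1$. Then $\mathbf P$ is a saddle of order at most $2L$.*

The proof is in Appendix C. For general saddles, no bound in terms of depth holds. To state this, say that a polynomial $\phi(t_1,\dots,t_n)$ has a *program of length $N$* if $\phi=t_N$, where

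$$t_\nu=(g_\nu\cdot\hat t\,)(g'_\nu\cdot\hat t\,)\quad(n<\nu\le N),\qquad \hat t=(t_0,t_1,\dots,t_N),\quad t_0=1,$$

and $g_\nu,g'_\nu\in\mathbb R^{N+1}$ are supported on indices below $\nu$. Every polynomial has such a program. Put $\omega_\phi(\delta)=\phi(0)-\min_{\|t\|\le\delta}\phi(t)$.

**Theorem 4.9.** *Let $\phi$ have a program of length $N$, with $\phi(0)=0$ and $\nabla\phi(0)=0$. Consider bias-free ReLU networks with the squared loss, $L=2$, $|I_2|=2$ and $|J|=1$. There are sizes $|I_0|,|I_1|,|K|=O(N)$, training inputs, and a nonempty open set of targets with the following property. For each target in this set, there are a stationary point and a constant $C$ such that*

$$C^{-1}\omega_\phi(\delta/C)\le\omega(\delta)\le C\,\omega_\phi(C\delta)\qquad\text{for all small }\delta.$$

*In particular, this point is a local minimum if and only if $0$ is a local minimum of $\phi$.*

The proof is in Appendix D. By repeated squaring, $\phi(t)=-t^{2^k}$ has a program of length $k+1$. It gives a saddle with $\omega(\delta)=\Theta(\delta^{2^k})$, using $O(k)$ neurons and samples. Moreover, a criterion that is exact at all stationary points of such networks must decide local minimality of polynomials. That problem is co-NP-hard already in degree four (Murty and Kabadi, 1987).

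### 4.3 Which Minima Survive Network Embedding

**Corollary 4.10.** *(a) A local minimum remains one under all parallel replications if and only if it has no escape signal. At a regular point, it suffices to check a single replication with at least two copies.*

*(b) Let $L=1$, with ReLU-like activation and no biases. Replace an escape neuron by two or more copies, with input weights scaled by $\beta_c>0$ and output weights scaled by $\gamma_c>0$, where $\sum_c\beta_c\gamma_c=1$. The result is a saddle of order at most $2$.*

The proof is in Appendix E. Wu et al. (2025, Proposition 4.8) show that such a splitting, applied to any neuron, preserves minima without escape neurons. Type-2 minima are therefore exactly the minima that can be destroyed by splitting one neuron with positive coefficients.

## 5 Summary and Discussion

The escape criterion extends to every depth. It is always sufficient for local minimality, and it always decides whether a minimum survives replication. It is necessary at the point itself when that point is regular and its neurons are free. Outside that class, two hidden layers can reproduce the local descent of any polynomial.

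We have not determined whether the bounds $L|K|$ in Theorem 4.4 and $2L$ in Proposition 4.8 are optimal. Theorem 4.9 uses specially chosen inputs, and we do not know whether it holds for an open set of inputs as well.

# Appendix

## A Proofs of Lemmas 3.2 and 3.5

### A.1 Proof of Lemma 3.2

The $z_i$ are Lipschitz in the parameters on bounded sets. So (2) applies to $u=z_i'-z_i$ when $\Delta$ is small. Subtracting the two instances of (1) gives

$$z_i'-z_i=s_i+\sum_pw_{ip}(a_p'-a_p).$$

Induction over the layers proves (a).

By (a) and the smoothness of $\ell$, the loss changes by $\Lambda(s)+O(\|\Delta\|^2)$. Since $s-s^\Delta=O(\|\Delta\|^2)$ and $\Lambda$ is Lipschitz, (b) follows. The range of validity of (2) depends only on $z_i$. All other constants depend on $\mathbf P$ only through a bound on its norm. This gives the uniformity. ∎

### A.2 Proof of Lemma 3.5

Let $s\in S(G)$. By induction, $u_i\in G_{l-1}$ and $f_i\in G_l$ for hidden $i\in I_l$. Put $v_i=\Pi_iu_i$. Equation (3) gives

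$$f_i=\rho_i(v_i)+T_is_i+T_i\sum_pw_{ip}f_p.$$

Unrolling this recursion yields

$$\Lambda(s)=\sum_{j\in J}e_j\cdot s_j+\sum_{i\text{ hidden}}\lambda_i(v_i)+\sum_{i\text{ hidden}}\ \sum_{\pi\in\mathcal P_i}w_\pi d_\pi(T_is_i).\tag{4}$$

For $s\in S(F)$ the last sum vanishes, so the stated conditions imply stationarity.

Conversely, assume stationarity. Signals supported on the outputs show that $e_j\perp F_L$. Any prescribed values $v_i\in F_{l-1}$ are attained within $S(F)$ by choosing, layer by layer,

$$s_i=v_i-\Pi_i\sum_pw_{ip}f_p.\tag{5}$$

Let $s^{i,v}$ be the resulting signal when $v_i=v$, all other $v_{i'}$ vanish, and all output components vanish. Then

$$f_i(s^{i,v})=\rho_i(v),\qquad\Lambda(s^{i,v})=\lambda_i(v).\tag{6}$$

Hence $\lambda_i(v)\ge0$. ∎

Equations (4) to (6) hold at every regular point, stationary or not.

## B Proof of Theorem 4.4

Given a signal $\hat s$ at $\mathbf P^\gamma$, define signals $s^c$ at $\mathbf P$ by $s_i^c=\hat s_{(i,c)}$ for hidden $i$ and $s_j^c=\hat s_j$ for $j\in J$. Definition 3.1 gives

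$$f_{(i,c)}(\hat s)=f_i(s^c),\qquad\Lambda_{\mathbf P^\gamma}(\hat s)=\sum_c\gamma_c\Lambda(s^c).\tag{7}$$

The spaces $F_l$ are the same for both networks. So $\mathbf P^\gamma$ is stationary.

### B.1 Proof of the Sufficiency in (i)

Assume that $\Lambda\ge0$ on $S(V^*)$. Define

$$R(s)=\sum_{l=1}^{L}\sum_{i\in I_l}\operatorname{dist}(f_i(s),V_l^*),\qquad D(s)=\sum_{l=1}^{L+1}\sum_{i\in I_l}\operatorname{dist}(s_i,V^*_{l-1}).$$

We first prove an error bound in the spirit of Hoffman (1952): there are $\kappa,C>0$ such that

$$\Lambda(s)\ge\kappa R(s)-CD(s)\quad\text{for every signal }s.\tag{8}$$

Prescribe a weak sign for each coordinate of each hidden $u_i(s)$. By induction over the layers, the signals in $S(V^*)$ with these signs form a polyhedral cone, on which $\Lambda$ and all $f_i$ are linear. On this cone, $R$ is subadditive and positively homogeneous. Finitely many such cones cover $S(V^*)$, and each has finitely many generators.

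A generator $g$ with $\Lambda(g)=0$ has $R(g)=0$, because $V^*$ is closed. Every other generator has $\Lambda(g)>0$. So some $\kappa>0$ satisfies $\Lambda(g)\ge\kappa R(g)$ for all generators, and hence $\Lambda-\kappa R\ge0$ on $S(V^*)$. This function is Lipschitz on the space of all signals. Comparing $s$ with its orthogonal projection onto $S(V^*)$ proves (8).

Now perturb $\mathbf P^\gamma$ by a small $\Delta$, and let $\hat s$ be the signal of Lemma 3.2(a). The perturbed feature of $(p,c)$ is $a_p+f_p(s^c)$. For $p\in I_l$, both $a_p$ and $\iota$ lie in $V_l^*$. Thus each component of $\hat s$ is within distance $\|\Delta\|_\infty\sum_cR(s^c)$ of its space in $V^*$. If $\mathbf P$ has $n$ non-input neurons, then

$$D(s^c)\le n\|\Delta\|_\infty\sum_{c'}R(s^{c'})\quad\text{for each }c.$$

Convexity of $\ell$, Lemma 3.2(a), (7) and (8) give

$$\mathcal L(\mathbf P^\gamma+\Delta)-\mathcal L(\mathbf P^\gamma)\ge\sum_c\gamma_c\Lambda(s^c)\ge\Big(\kappa\min_c\gamma_c-Cn\|\Delta\|_\infty\Big)\sum_cR(s^c).$$

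The right side is nonnegative for small $\Delta$. The case $m=1$ is $\mathbf P$ itself. ∎

### B.2 Proof of (ii)

**A chain of signals.** Start with the family $U=F$. As long as $\Lambda\ge0$ on $S(U)$, the family $U$ is not closed, since an escape signal exists. Choose a flat $s\in S(U)$ that violates closedness, and add each $f_i(s)$ to the space of its layer. This increases $\sum_l\dim U_l$, so it happens at most $L|K|$ times.

We obtain flat signals $s^1,\dots,s^{r-1}$ and a signal $s^r$ with $\Lambda(s^r)<0$, where $r\le L|K|+1\le m$. They have the form

$$s_i^c=\sigma_i^c+\sum_{c'<c}\sum_p\beta_{ip}^{cc'}f_p(s^{c'}),\qquad\sigma^c\in S(F),\tag{9}$$

with no $\beta$ terms for $i\in I_1$. For $r<c\le m$, set $s^c=\sigma^c=0$ and $\beta^{cc'}=0$.

**A perturbation that preserves the loss.** Define $\mathbf P_\epsilon$ from $\mathbf P^\gamma$ by making the following changes, for all $c'<c\le r$ and all hidden $p$:

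- If $p$ feeds a hidden neuron $i$, add $\epsilon^{c-c'}\beta_{ip}^{cc'}$ to the weight from $(p,c')$ to $(i,c)$. Subtract the same amount from the weight from $(p,r)$ to $(i,c)$.
- If $p$ feeds an output $j$, add $\gamma_c\epsilon^{c-c'}\beta_{jp}^{cc'}$ to the weight from $(p,c')$ to $j$. Subtract the same amount from the weight from $(p,r)$ to $j$.

All copies of $p$ have the same feature, so no pre-activation changes. In particular, $\mathcal L(\mathbf P_\epsilon)=\mathcal L(\mathbf P^\gamma)$.

**A descent direction.** At $\mathbf P_\epsilon$, inject $\epsilon^c\sigma_i^c$ into $(i,c)$ and $\sum_c\gamma_c\epsilon^c\sigma_j^c$ into output $j$. This signal lies in $S(F)$. We claim that, as $\epsilon\searrow0$,

$$u_{(i,c)}=\epsilon^cu_i(s^c)+O(\epsilon^{r+1}),\qquad f_{(i,c)}=\epsilon^cf_i(s^c)+O(\epsilon^{r+1}).$$

The first estimate implies the second, because $\rho_i$ is Lipschitz and positively homogeneous. Both hold exactly in layer $1$. In a later layer,

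$$u_{(i,c)}=\epsilon^c\sigma_i^c+\sum_pw_{ip}f_{(p,c)}+\sum_{c'<c}\sum_p\epsilon^{c-c'}\beta_{ip}^{cc'}\big(f_{(p,c')}-f_{(p,r)}\big).$$

By induction $f_{(p,r)}=O(\epsilon^r)$, so the subtracted terms are $O(\epsilon^{r+1})$. By (9), the remaining terms sum to $\epsilon^cu_i(s^c)+O(\epsilon^{r+1})$. This proves the claim.

The same computation at the outputs gives $u_j=\sum_c\gamma_c\epsilon^cu_j(s^c)+O(\epsilon^{r+1})$. The slope is therefore

$$\sum_c\gamma_c\epsilon^c\Lambda(s^c)+O(\epsilon^{r+1})=\gamma_r\epsilon^r\Lambda(s^r)+O(\epsilon^{r+1}),$$

which is negative for small $\epsilon>0$. So $\mathbf P^\gamma$ is a limit of non-stationary points with the same loss. It cannot be a local minimum. ∎

### B.3 Proof of (iii)

Suppose that there is no escape neuron. Put $U_0=F_0$. For $1\le l\le L$, let

$$U_l=\{x\in G_l:d_\pi(x)=0\text{ for every path }\pi\text{ starting in layer }l\}.\tag{10}$$

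We have $F_L\subseteq U_L$ by stationarity. For $l<L$, we have $F_l\subseteq U_l$ because the maps $T_i$ of the next layer vanish on $F_l$. So $U$ is a family.

Also $T_iU_{l-1}\subseteq U_l$ for $i\in I_l$. For $l=1$ this holds because $T_i=0$. For $l\ge2$ it holds because $d_\pi\circ T_i$ is the functional of a path from layer $l-1$ through $i$.

For $s\in S(U)$, equation (4) therefore reduces to $\Lambda(s)=\sum_i\lambda_i(v_i)\ge0$. If $s$ is flat, every $\lambda_i(v_i)$ vanishes. Since $i$ is not an escape neuron, and $d_\pi$ does not depend on the first neuron of $\pi$, we get $\rho_i(v_i)\in U_l$. Induction over the layers gives $f_i=\rho_i(v_i)+T_iu_i\in U_l$. Thus $U$ is closed, and there is no escape signal.

Conversely, suppose that $\Lambda\ge0$ on $S(V^*)$. Recall that $V^*\subseteq G$. We establish three facts.

1. We have $e_j\perp V_L^*$. This follows from signals supported on the outputs.
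2. If $i\in I_l$ and $\lambda_i(v)=0$, then $\rho_i(v)\in V_l^*$. This follows from (6) and closedness.
3. If $i\in I_l$ and $x\in V^*_{l-1}$, then $T_ix\in V_l^*$. To see this, take $s_i=\pm(x-\Pi_ix)$. Choose the other hidden components by (5) with $v_{i'}=0$, and let the output components vanish. By (4), the slope is $\pm\sum_{\pi\in\mathcal P_i}w_\pi d_\pi(T_ix)$. It is nonnegative for both signs, so both signals are flat. Hence $f_i=\pm T_ix\in V_l^*$.

Together these facts show that $\lambda_i(v)=0$ forces $d_\pi(\rho_i(v))=0$ for all $\pi\in\mathcal P_i$. So there is no escape neuron. ∎

### B.4 Proof of (iv)

Without escape neurons, $\mathbf P$ is a local minimum by (iii) and (i). With an escape neuron, it is a saddle by Proposition 4.8, which is proved next. ∎

## C Proof of Proposition 4.8

Let $\pi=(i_l,\dots,i_{L+1})$ be the escape path, with $i=i_l$ and with $v$ as in Definition 4.2.

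**A path of free neurons.** Let $A$ be the set of $q\in\{l,\dots,L\}$ for which $i_q$ is redundant. For $q\in A$, choose a relation $\sum_{p\in I_q}\mu_p^qa_p=0$ with $\mu^q_{i_q}=1$. For $t\in\mathbb R^A$, define $\mathbf P(t)$ by adding $t_q\mu_p^q$ to $w_{i_{q+1}p}$, for all $q\in A$ and $p\in I_q$.

No pre-activation changes. So $\mathbf P(t)$ has the same loss and is regular, and we may keep the same $\Pi_i$, $T_i$ and $d_\pi$. Let $\tau(t)$ be the value of $\lambda_i(v)$ at $\mathbf P(t)$. It is affine in each $t_q$, and $\tau(0)=0$.

Consider the coefficient of $\prod_{q\in A}t_q$ in $\tau$. A contributing path must visit $i_{q+1}$ for each $q\in A$. For $q\notin A$ it visits $i_{q+1}$ as well, because that layer has one neuron. Only $\pi$ contributes, and the coefficient is

$$d_\pi(\rho_i(v))\prod_{q\in\{l,\dots,L\}\setminus A}w_{i_{q+1}i_q}\ne0.$$

The lowest nonzero homogeneous part of $\tau$ therefore has a degree $r$ with $1\le r\le L$. This part is multi-affine. So it has mean zero on $\{\pm1\}^A$ and does not vanish identically there. It is thus negative at some $t^*\in\{\pm1\}^A$. Hence $\tau(\epsilon t^*)\le-\kappa\epsilon^r$ for some $\kappa>0$ and all small $\epsilon>0$.

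At $\mathbf P(\epsilon t^*)$, the signal $s^{i,v}$ has slope $\tau(\epsilon t^*)$ by (6), and it is bounded uniformly in $\epsilon$. The linear map $\Delta\mapsto s^\Delta$ does not depend on $\epsilon$. So this signal equals $s^{\Delta_\epsilon}$ for uniformly bounded directions $\Delta_\epsilon$. For small $\eta>0$, Lemma 3.2(b) gives

$$\mathcal L(\mathbf P(\epsilon t^*)+\eta\Delta_\epsilon)\le\mathcal L(\mathbf P)-\kappa\eta\epsilon^r+C\eta^2.$$

Take $\eta=\kappa\epsilon^r/(2C)$. The loss drops by at least $\kappa^2\epsilon^{2r}/(4C)$ at distance $O(\epsilon)$ from $\mathbf P$. The order is thus at most $2r\le2L$.

**The case $L=|J|=1$.** This is the argument of Wu et al. (2025). Here $\lambda_i(v)=w_{ji}\,e_j\cdot\rho_i(v)$, so the escape condition forces $w_{ji}=0$. Move $z_i$ to $z_i+\epsilon v$, and set $w_{ji}=\eta$. The output changes by $\eta(a_i+\epsilon\rho_i(v))$. Since $e_j\perp a_i$, the loss changes by

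$$\eta\epsilon\,e_j\cdot\rho_i(v)+O(\eta^2).$$

Taking $\eta$ to be a small multiple of $\epsilon$ with the appropriate sign gives a drop of order $\epsilon^2$. ∎

## D Proof of Theorem 4.9

A first-layer neuron $i$ has an input weight vector $\mathbf w_i$ and a column $\mathbf o_i\in\mathbb R^2$ of outgoing weights. The two second-layer neurons have output weights $h_1,h_2$.

### D.1 Encoding the Program

The input space will contain $E=\mathbb R^{N+1}\times\mathbb R^{N+1}$ as an orthogonal summand. Write $\mathbf w_i^E$ for the component of $\mathbf w_i$ in $E$, and $\varepsilon_0,\dots,\varepsilon_N$ for the standard basis of $\mathbb R^{N+1}$. Consider the following pairs of vectors in $E$:

$$\xi=(\varepsilon_0,\varepsilon_0),\quad\xi'=(\varepsilon_\nu,\varepsilon_\nu)\qquad(1\le\nu\le N),$$

$$\xi=(\varepsilon_0,g'_\nu),\quad\xi'=(g_\nu,\varepsilon_\nu)\qquad(n<\nu\le N).$$

Each pair is linearly independent: $\xi\ne0$, and coordinate $\nu$ of the second block is $0$ in $\xi$ and $1$ in $\xi'$.

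The first layer has one *pair neuron* for each pair, and three *carriers*. Put

$$M=\sum_{i\text{ carrier}}\mathbf o_i(\mathbf w_i^E)^\top,$$

and write its two rows as $(m,\tilde m)$ and $(\tilde m',m')$.

A *probe* consists of an index $b\in\{1,2\}$, a vector $\xi\in E$, and at most one pair neuron. Its *active neurons* are that neuron and the carriers. Put

$$\zeta(x)=\sum_{i\text{ active}}\mathbf o_i\,(\mathbf w_i\cdot x)\in\mathbb R^2.$$

The *value* of the probe is $q=\zeta_b(\xi)$. We use these probes:

- For each entry of $\tilde m$ and $\tilde m'$, a *constraint probe* without a pair neuron whose value is that entry.
- For each pair, four *constraint probes* with its pair neuron. They use $b\in\{1,2\}$ and the two vectors of the pair.
- One *objective probe* without a pair neuron, with $b=1$ and $\xi=(\varepsilon_N,0)$. Its value is $q_0=m_N$.

Let $Q$ be the sum of $|q|$ over all constraint probes.

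**A family with $Q=0$.** For $t\in\mathbb R^n$, give the carriers the columns $(1,0)$, $(0,1)$, $(-1,-1)$ and the $E$-weights $(\hat t,0)$, $(0,\hat t)$, $0$. For each pair, $(M\xi)_1=1$, and the program gives $\det[M\xi,M\xi']=0$. Give the pair neuron the column $\mathbf o_i=M\xi$. Let $\mathbf w_i^E$ be the vector in $\operatorname{span}\{\xi,\xi'\}$ with

$$\mathbf w_i^E\cdot\xi=-1,\qquad\mathbf w_i^E\cdot\xi'=-(M\xi')_1.$$

These weights depend smoothly on $t$. They satisfy $Q=0$ and $q_0=\phi(t)$.

**An error bound.** Now take arbitrary weights $(\mathbf o_i,\mathbf w_i^E)$ near the member $t=0$ of this family. Then $\tilde m,\tilde m'=O(Q)$. For each pair, $M\xi$ and $M\xi'$ are within $O(Q)$ of multiples of one vector $\mathbf o_i$. So their determinant is $O(Q)$. For the two kinds of pairs, this reads

$$m_0m'_\nu-m_\nu m'_0=O(Q),\qquad m_0m'_\nu-(g_\nu\cdot m)(g'_\nu\cdot m')=O(Q).$$

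Both $m_0$ and $m_0'$ are close to $1$. With $\theta=m/m_0$, we get $m'/m'_0=\theta+O(Q)$. It follows that $\theta_\nu=(g_\nu\cdot\theta)(g'_\nu\cdot\theta)+O(Q)$ for $\nu>n$. Induction along the program gives a constant $C_0>0$ with

$$|q_0-m_0\,\phi(\theta_1,\dots,\theta_n)|\le C_0Q.\tag{11}$$

### D.2 The Data and the Stationary Point

Add two input coordinates for each probe, with unit vectors $\mathbf n,\mathbf n'$. Each probe has its own samples and targets:

- A constraint probe has the samples $\mathbf n+\xi$, $\mathbf n-\xi$, $\mathbf n'$, $\mathbf n'+\mathbf n$, with targets $y_1,y_2,y_3,y_4$.
- The objective probe has the samples $\mathbf n'$, $\mathbf n'+\xi$, with targets $y_3,y_4$.

All sizes are $O(N)$. For each probe, put $\bar y=(y_3+y_4)/2$ and $\mu=(y_4-y_3)/2$. We require:

- $\bar y>0$ for every probe;
- $\mu>1$ and $y_1,y_2<-\mu$ for each constraint probe;
- $\mu=-\mu_0$ with $0<\mu_0<1/(4C_0)$ for the objective probe.

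These conditions define a nonempty open set of targets. Fix a target in it.

To define $\mathbf P$, take $h_1=h_2=1$ and the member $t=0$ of the family above. It remains to choose the weights on each probe's coordinates $\mathbf n,\mathbf n'$. Let $H$ exceed $\|\zeta(\xi)\|$ and every $|\mathbf w_i\cdot\xi|$. Give the inactive neurons weight $-H$ on both coordinates. Give the active neurons weights at least $H$ such that

$$\zeta_b(\mathbf n)=0,\qquad\zeta_b(\mathbf n')=\bar y,\qquad\zeta_{3-b}(\mathbf n)=\zeta_{3-b}(\mathbf n')=-H.$$

This is possible because the carriers' columns span $\mathbb R^2$ and sum to zero.

Consider any point near $\mathbf P$. On the samples of a probe, exactly its active neurons fire in the first layer, and second-layer neuron $3-b$ is off. Put $\alpha=h_b\zeta_b(\mathbf n)$ and $\beta=h_b\zeta_b(\mathbf n')$. The outputs on the samples of a constraint probe are

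$$\rho(\alpha+h_bq),\qquad\rho(\alpha-h_bq),\qquad\beta,\qquad\beta+\alpha.$$

For the objective probe they are $\beta$ and $\beta+h_1q_0$. At $\mathbf P$, every probe has $\alpha=q=0$ and $\beta=\bar y$. The errors there are $(-y_1,-y_2,\mu,-\mu)$ for a constraint probe and $(-\mu_0,\mu_0)$ for the objective probe.

### D.3 Comparing the Descent

By convexity, the change in loss is at least the inner product of these errors with the change in outputs. A constraint probe contributes

$$-y_1\rho(\alpha+h_bq)-y_2\rho(\alpha-h_bq)-\mu\alpha\ \ge\ \frac\mu2\big(|\alpha+h_bq|+|\alpha-h_bq|\big)\ \ge\ |h_bq|.$$

The objective probe contributes $\mu_0h_1q_0$. Near $\mathbf P$ we have $h_1,h_2,m_0\in[1/2,2]$. Hence (11) and the choice of $\mu_0$ give

$$\mathcal L(\mathbf P+\Delta)-\mathcal L(\mathbf P)\ge\tfrac12Q+\mu_0h_1q_0\ge\mu_0h_1m_0\,\phi(\theta_1,\dots,\theta_n).$$

Since $(\theta_1,\dots,\theta_n)=O(\|\Delta\|)$, we obtain $\omega(\delta)\le C\omega_\phi(C\delta)$. As $\nabla\phi(0)=0$, this is $O(\delta^2)$. So $\mathbf P$ is stationary.

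For the other inequality, move along the family of Section D.1, keeping $h_1=h_2=1$. Adjust the first two carriers' weights on each $\mathbf n,\mathbf n'$ so that $\zeta(\mathbf n)$ and $\zeta(\mathbf n')$ stay fixed. This gives a smooth map $t\mapsto\mathbf P(t)$ with $\mathbf P(0)=\mathbf P$. For small $t$, only the output on the second objective sample changes, and it changes by $\phi(t)$. Thus

$$\mathcal L(\mathbf P(t))-\mathcal L(\mathbf P)=\mu_0\phi(t)+\tfrac12\phi(t)^2.$$

For small $t$ with $\phi(t)\le0$, this is at most $\mu_0\phi(t)/2$. Since $\|\mathbf P(t)-\mathbf P\|=O(\|t\|)$, enlarging $C$ gives $\omega(\delta)\ge C^{-1}\omega_\phi(\delta/C)$. ∎

## E Proofs of the Corollaries

### E.1 Proof of Corollary 4.7

The hypothesis implies regularity. For hidden $i\in I_l$, choose a basis of the kernel of $F_{l-1}\to\mathbb R^{B_i}$, and a preimage of each standard basis vector of $\mathbb R^{B_i}$. Let $\mathcal T_i$ consist of these vectors and their negatives.

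Every $v\in F_{l-1}$ is a nonnegative combination of $\mathcal T_i$ that never uses both a vector and its negative. Each coordinate in $B_i$ is then nonzero in at most one term. So $\rho_i(v)$ is the same combination of the images under $\rho_i$.

It therefore suffices to check $\lambda_i\ge0$ on $\mathcal T_i$. At a stationary point, $i$ is an escape neuron exactly when some $v\in\mathcal T_i$ has $\lambda_i(v)=0$ and $\rho_i(v)\notin U_l$, with $U_l$ as in (10).

Each $\lambda_i(v)$ is computed by one forward pass, using (5) and (6). By (3), the space $G_l$ is spanned by $F_l$, the sets $\rho_i(\mathcal T_i)$ and the spaces $T_iG_{l-1}$. Finally,

$$U_L=G_L\cap\{e_j:j\in J\}^\perp,\qquad U_{l-1}=\bigcap_{i\in I_l}T_i^{-1}U_l\quad(2\le l\le L).$$

All of this is linear algebra in $\mathbb R^K$, and no enumeration of paths is needed. ∎

### E.2 Proof of Corollary 4.10

The first claim of (a) is Theorem 4.4 (i) and (ii). For the second, let $\mathbf P$ be regular, and let $\mathbf P^\gamma$ be a local minimum with $m\ge2$. Replication does not change $F$, $G$ or the sets $B_i$, so $\mathbf P^\gamma$ is regular. All its hidden neurons are redundant. By (iv), (iii) and (i), all parallel replications of $\mathbf P^\gamma$ are local minima. These are parallel replications of $\mathbf P$ with arbitrarily many copies. By (ii), $\mathbf P$ has no escape signal.

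For (b), copy $c$ of the escape neuron $i$ has feature $\beta_ca_i$, the same map $\rho_i$, and slope function $\gamma_c\lambda_i$. The errors are unchanged, so the new point is stationary by Lemma 3.5. Each copy is a redundant escape neuron, and Proposition 4.8 applies with $L=1$. ∎
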